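# On Multiple Truncation and Rank Scores in Simultaneous Estimation of Normal Means

Claude

*Autonomous unpublished manuscript*

Stein's truncated version of the James–Stein estimator of $k$ normal means clips the observations at their $\ell$th smallest absolute value. We ask what happens when several order statistics are used at once. The answer is a family of closed-form estimators based on interpolated rank scores, all minimax when the truncation points are at least three ranks apart. For each $\ell\ge3$, one member retains at every parameter value a fraction $1-O(\ell^{-2/3})$ of the risk improvement of Stein's estimator. If $\ell/k\to y>0$, its limiting Bayes improvement is strictly larger than Stein's for independent means from any common symmetric prior, except for a tie at normal priors when $y=1$. This is a Chernoff–Savage theorem for Stein estimation. We also obtain the corresponding Hodges–Lehmann bound $.864$ and the limiting maximum component risk of Stein's estimator.

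KEY WORDS: James–Stein estimator; Stein's truncation; Rank scores; Chernoff–Savage theorem; Component risk.

## 1. INTRODUCTION

Suppose that $X\sim N_k(\theta,I)$ and that an estimator $\delta$ is judged by its risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. Write

$$\Delta(\theta,\delta)=k-R(\theta,\delta)$$

for its improvement over $X$. Thus $\delta$ is minimax when $\Delta\ge0$ everywhere.

Let $Z_{(1)}<\dots<Z_{(k)}$ be the ordered values of the $|X_i|$. For $3\le\ell\le k$, Stein (1981) proposed

$$\delta^{(\ell)}(X)=X-\frac{(\ell-2)\,\xi}{|\xi|^2},\qquad \xi_i=\operatorname{sgn}(X_i)\,(|X_i|\wedge Z_{(\ell)}),\tag{1.1}$$

for which

$$\Delta(\theta,\delta^{(\ell)})=E_\theta\big[(\ell-2)^2/|\xi|^2\big].\tag{1.2}$$

The case $\ell=k$ is the estimator of James and Stein (1961). A smaller $\ell$ prevents a few extreme means from destroying the improvement.

Dey and Berger (1983) took the $\theta_i$ to be independent with a common prior $\pi$, symmetric about zero. Let $G$ be the marginal distribution function of $|X_i|$, and let $\ell=[yk]$, the integer nearest $yk$, with $0<y\le1$. They showed that

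$$k^{-1}E^\pi\Delta(\theta,\delta^{(\ell)})\to r(y,G)=\frac{y^2}{\mu_2},\qquad \mu_2=\int_0^1G^{-1}(u\wedge y)^2\,du.\tag{1.3}$$

They suggested $y$ near $.7$ as a compromise. This gives up 9% of the James–Stein improvement at a normal prior, and up to 51% at other priors (see Remark 3).

Is there any reason to use only one order statistic? In Section 2 we show that (1.1) is the one-point case of a minimax estimator with any number of truncation points and arbitrary increasing scores. Section 3 shows that, with finely spaced points, its Bayes improvement per coordinate tends to the Pitman efficacy of a signed rank test.

Section 4 shows that efficiency bounds from rank theory hold, up to explicit factors, for each $k$ and each $\theta$. In particular, the compromise is asymptotically unnecessary. Place nearly normal scores at the 1st, 8th, 27th, … largest of the $|X_i|$. The resulting minimax estimator keeps a fraction $1-O(k^{-2/3})$ of the James–Stein improvement at every $\theta$. In the limit it is strictly better than James–Stein at every nonnormal symmetric prior. Section 5 treats component risks.

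The efficiency inequalities that we transfer are classical. They are due to Hodges and Lehmann (1956), to Chernoff and Savage (1958), and, for rank estimates against linear combinations of order statistics, to Scholz (1974). The calculation in Section 2 is related to the use of curvature by Kuriki and Takemura (2000) in shrinking toward a convex set. Sen and Saleh (1985) applied Stein's factor to rank estimates from replicated data, which is a different use of ranks.

Other minimax estimators that are not spherically symmetric were given by George (1986), Zhou and Hwang (2005), Maruyama (2014), and Bhagwat, Strawderman, and George (2026). Nonparametric empirical Bayes estimators (Brown and Greenshtein 2009; Jiang and Zhang 2009) attain the full Bayes improvement asymptotically under growth conditions, which ours generally do not. Their guarantees, however, give neither minimaxity nor a share of the James–Stein improvement that is uniform in $\theta$. We know of no earlier Chernoff–Savage inequality for minimax estimators of normal means. We do not claim exact domination of (1.1).

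## 2. SEVERAL TRUNCATION POINTS

Choose ranks and scores

$$0=\ell_0<\ell_1<\dots<\ell_q=\ell\le k,\qquad 0=a_0<a_1<\dots<a_q .$$

It is assumed throughout that $n_b=\ell_b-\ell_{b-1}\ge3$ for every $b$. Put $z_0=0$ and

$$z_b=Z_{(\ell_b)},\qquad D_b=z_b-z_{b-1},\qquad d_b=a_b-a_{b-1},\qquad w_b=d_b/D_b .$$

Let $T$ be the function that interpolates linearly between the points $(z_b,a_b)$ and equals $a_q$ beyond $z_q$. Its slopes are the $w_b$. Define

$$\psi_i=\operatorname{sgn}(X_i)\,T(|X_i|),\qquad A=\sum_b(n_b-1)w_b,\qquad w^*=\max_bw_b .$$

The estimator is

$$\delta(X)=X-h(X),\qquad h=\frac{\lambda\,\psi}{|\psi|^2},\qquad \lambda=A-w^*.\tag{2.1}$$

When $q=1$ we have $\psi=w_1\xi$ and $\lambda=(\ell-2)w_1$, so (2.1) is exactly (1.1).

For later use, let $\tau_{ib}=\min\{1,(|X_i|-z_{b-1})^+/D_b\}$. Then

$$|\psi_i|=\sum_b\tau_{ib}d_b,\qquad |\xi_i|=\sum_b\tau_{ib}D_b,\qquad \lambda\ge\sum_b(n_b-2)w_b>0.\tag{2.2}$$

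**Theorem 2.1.** *For all such ranks and scores, and every $\theta$,*

$$\Delta(\theta,\delta)=E_\theta\left[\frac{A^2-2\sum_b(n_b-1)w_b^2+w^{*2}}{|\psi|^2}\right]\ \ge\ E_\theta|h|^2>0.\tag{2.3}$$

*In particular, $\delta$ is minimax.*

*Proof.* Stein's (1981) identity gives $\Delta=E_\theta[2\operatorname{div}h-|h|^2]$ under two conditions. Each $h_i$ must be locally absolutely continuous on almost every line parallel to the $i$th axis, and $|h|^2$ and the $\partial_ih_i$ must be integrable.

The set where some $D_b$ vanishes is a finite union of subspaces of codimension at least 3, so almost every such line avoids it. Off this set $h$ is locally Lipschitz, because order statistics are Lipschitz and $|\psi|\ge a_q$. Moreover, $|h|^2$ and the partial derivatives of $h$ are bounded by a constant times $\sum_bD_b^{-2}$. If $D_b<t$, then either three of the $|X_i|$ are below $t$, or four are within $t$ of one another. Hence $P_\theta(D_b<t)=O(t^3)$ and $E_\theta D_b^{-2}<\infty$. The identity therefore applies.

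Now let the $|x_i|$ be distinct and nonzero. If the rank of $|x_i|$ is strictly between $\ell_{b-1}$ and $\ell_b$, then $\partial_i\psi_i=w_b$. For all remaining ranks $\partial_i\psi_i=0$. Thus $\operatorname{div}\psi=A$.

The main point is that $\psi$ is constant along its own direction. For $t\ge0$, the map $z\mapsto z+tT(z)$ is increasing and is affine on each $[z_{b-1},z_b]$. Passing from $x$ to $x+t\psi(x)$ therefore preserves the signs, the ranks and all the $\tau_{ib}$. Consequently

$$\psi(x+t\psi(x))=\psi(x),\qquad w_b(x+t\psi(x))=\frac{w_b}{1+tw_b}.$$

The order of the slopes is also preserved. It follows that, almost everywhere,

$$\psi\cdot\nabla|\psi|^2=0,\qquad \psi\cdot\nabla\lambda=-\sum_b(n_b-1)w_b^2+w^{*2}.$$

Hence

$$|\psi|^2\,(2\operatorname{div}h-|h|^2)=2\lambda A+2\,\psi\cdot\nabla\lambda-\lambda^2=A^2-2\sum_b(n_b-1)w_b^2+w^{*2}.$$

Since $\sum_b(n_b-1)w_b^2\le Aw^*$, the right side is at least $\lambda^2$. ∎

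*Remark 1.* The proof applies equally to the signed order statistics $X_{(\ell_0)}<\dots<X_{(\ell_q)}$ with $\ell_0\ge1$. Take any increasing scores, let $T$ be constant outside the extreme points, and put $\psi_i=T(X_i)$. This gives a translation equivariant minimax estimator, for which no center need be specified.

*Remark 2.* Suppose the covariance is $\sigma^2I$, and $S\sim\sigma^2\chi^2_\nu$ is independent of $X$. Then $X-Sh(X)/(\nu+2)$ improves on $X$ by $\sigma^4\nu/(\nu+2)$ times the expectation of the bracket in (2.3).

## 3. BAYES RISK IN LARGE DIMENSIONS

Put $N=k+1$ and $u_b=\ell_b/N$. A *score function* is a continuous $J$ with $J(0)=0$ that increases strictly on $[0,u_q]$ and is constant on $[u_q,1]$. It generates the scores $a_b=J(u_b)$.

Let $\mathcal G$ be the class of distribution functions on $[0,\infty)$ with a positive, bounded, piecewise continuous density $g$. For $G\in\mathcal G$ write $\gamma=g\circ G^{-1}$ and

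$$e(J,G)=\Big(\int_0^1\gamma\,dJ\Big)^2\Big/\int_0^1J^2\,du.\tag{3.1}$$

This is the Pitman efficacy of the signed rank test with scores $J$. In the same way, $r(y,G)$ is the efficacy of a trimmed mean.

**Theorem 3.1.** *Let the $\theta_i$ be independent with any common symmetric prior $\pi$, and let $G$ be the marginal distribution function of $|X_i|$. For each $k$, let $\delta$ be given by (2.1) with a score function $J^{(k)}$. Suppose that, for some constant $C$,*

*(i) $\max_bn_b=o(k)$, and $n_b\le C(N-\ell_b)$ for all $b$;*

*(ii) $J^{(k)}(u)\le C(1-u)^{-1/4}$, and $J^{(k)}$ converges pointwise on $[0,1)$ to a continuous $J\not\equiv0$.*

*Then $|\psi|^2/k\to\int J^2$ uniformly in $X$, and $k^{-1}E^\pi\Delta(\theta,\delta)\to e(J,G)$.*

*Proof.* See the Appendix.

The scores that match the truncation fraction $y$ come from Huber's (1964) least favorable distribution; compare Jaeckel (1971). Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $0<y<1$, define $\beta=\beta(y)>0$ and $\kappa$ by

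$$\frac{\beta\,(\Phi(\beta)-\tfrac12)}{\phi(\beta)}=\frac y{1-y},\qquad \kappa=\frac y{2\Phi(\beta)-1}.$$

Then $2\kappa\phi(\beta)=(1-y)\beta$. Since $\phi(\beta)/\beta>1-\Phi(\beta)$, we have $y<\kappa<1$. For $y=1$ put $\kappa=1$. Define

$$J_y(u)=\Phi^{-1}\Big(\frac12+\frac{u\wedge y}{2\kappa}\Big),\qquad H(u)=\int_u^1J_y .$$

Thus $J_1$ gives the normal scores, and $J_y(u)$ is continuous in $y\in(0,1]$. Direct integration gives

$$H(u)=2\kappa\phi(J_y(u))=1/J_y'(u)\quad(u<y),\qquad \int_0^1J_y^2=\int_0^yHJ_y'=y.\tag{3.2}$$

Also $(1-u)J_y(u)\le H(u)\le\exp\{-J_y(u)^2/2\}$, so that

$$J_y(u)^2\le\max\{1,\,-2\log(1-u)\}.\tag{3.3}$$

The next inequality is the classical one of Chernoff–Savage and Scholz. A proof, in the manner of Gastwirth and Wolff (1968), is included because the case of equality is needed.

**Lemma 3.1.** *For $0<y\le1$ and $G\in\mathcal G$, we have $e(J_y,G)\ge r(y,G)$. Equality holds if and only if $G^{-1}$ is proportional to $J_y$ on $(0,y)$.*

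*Proof.* We may assume that $\mu_2<\infty$. By (3.2), Fubini's theorem and the Cauchy–Schwarz inequality,

$$\int_0^y\frac{du}{\gamma J_y'}=\int_0^yH\,dG^{-1}=\int_0^1J_y(u)\,G^{-1}(u\wedge y)\,du\le(y\mu_2)^{1/2}.$$

A second use of Cauchy–Schwarz gives $\int_0^y\gamma J_y'\,du\ge y^2(y\mu_2)^{-1/2}$, which is the assertion. Equality in the first use is equivalent to the stated proportionality, and it implies equality in the second. ∎

We can now define the main estimator. For $3\le\ell\le k$, let $\tilde\delta^{(\ell)}$ be (2.1) with score function $J_{\ell/N}$ and truncation ranks

$$\ell+1-s^3,\qquad s=1,\dots,q,\qquad q=\lfloor(\ell-2)^{1/3}\rfloor .\tag{3.4}$$

For the block ending at $\ell_b=\ell+1-s^3$,

$$3\le n_b\le3s^2+3s+3\le9s^2,\qquad N-\ell_b\ge s^3.\tag{3.5}$$

**Corollary 3.1.** *Let $\pi$ and $G$ be as in Theorem 3.1, and let $\ell/k\to y\in(0,1]$. Then*

$$\lim_{k\to\infty}k^{-1}E^\pi\Delta(\theta,\tilde\delta^{(\ell)})=e(J_y,G)\ge r(y,G).$$

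*Equality holds if and only if $y=1$ and $\pi$ is normal, the point mass at zero included.*

*Proof.* Theorem 3.1 applies by (3.3) and (3.5). By Lemma 3.1, equality requires $G(z)=\kappa(2\Phi(z/\rho)-1)$ near zero for some $\rho>0$. A normal convolution is analytic, so this then holds for all $z>0$. Hence $\kappa=1$ and $y=1$. The marginal is then normal, and characteristic functions show that $\pi$ is normal. The converse follows from the lemma. ∎

*Remark 3.* Rank scores can gain where no single truncation point does. Let $\pi$ put mass $\frac12$ at each of $\pm c$, and let $c\to\infty$. Then $G(z)\le\epsilon_cz$ for all $z$, with $\epsilon_c\to0$. Therefore $\mu_2\ge y^2/(3\epsilon_c^2)$ and $\sup_yr(y,G)\to0$. For the Wilcoxon scores $J(u)=u$, however,

$$e(J,G)=3\Big(\int g^2\Big)^2\to3\Big(\int\phi^2\Big)^2\approx.24.$$

The same priors give $r(y,G)/r(1,G)\to y^2$. On the other hand, (1.2) and $|\xi|\le|X|$ give

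$$\Delta(\theta,\delta^{(\ell)})\ge\Big(\frac{\ell-2}{k-2}\Big)^2\Delta(\theta,\delta^{(k)}).\tag{3.6}$$

So the share of the James–Stein improvement that $\delta^{([yk])}$ guarantees at every $\theta$ tends to exactly $y^2$.

## 4. COMPARISON AT EVERY PARAMETER VALUE

The first result turns any bound on Pitman efficiency relative to a trimmed mean into a risk inequality. No prior is involved.

**Theorem 4.1.** *Let all $n_b=n$, and put $y=\ell/N$ and $j=N-\ell$. Let $\delta$ be given by (2.1) with score function $J$. If $e(J,G)\ge c\,r(y,G)$ for all $G\in\mathcal G$, then for every $\theta$,*

$$\Delta(\theta,\delta)\ge c\left(\frac{1-2/n}{1+n/j}\right)^2\Delta(\theta,\delta^{(\ell)}).\tag{4.1}$$

*For $J=J_y$ one may take $c=1$.*

*Proof.* Fix $X$, and choose $G\in\mathcal G$ with density $n/(ND_b)$ on $(z_{b-1},z_b)$ for $b=1,\dots,q$. Then $G^{-1}(u_b)=z_b$ and $N\int\gamma\,dJ=n\sum_bw_b$. By (2.2),

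$$\lambda\ge(1-2/n)\,N\int\gamma\,dJ.$$

Monotonicity gives

$$N\mu_2\le n\sum_{b\le q}z_b^2+jz_q^2,\qquad |\xi|^2\ge n\sum_{b<q}z_b^2+jz_q^2 .$$

Hence $N\mu_2\le(1+n/j)|\xi|^2$. The same two sums with $a_b$ in place of $z_b$ bound $|\psi|^2$ from above and $N\int J^2$ from below. Hence $|\psi|^2\le(1+n/j)N\int J^2$. Therefore

$$|h|^2\ge\frac{(1-2/n)^2}{1+n/j}\,N\,e(J,G)\ge c\left(\frac{1-2/n}{1+n/j}\right)^2\frac{\ell^2}{|\xi|^2}.$$

Take expectations and use (2.3) and (1.2). The last assertion is Lemma 3.1. ∎

**Corollary 4.1.** *Let $\delta^W$ have equal blocks of size $n$ and Wilcoxon scores $a_b=u_b$. If $n\to\infty$, $n/j\to0$ and $j/k\to0$, then*

$$\inf_\theta\frac{\Delta(\theta,\delta^W)}{\Delta(\theta,\delta^{(k)})}\to\frac{108}{125}=.864.$$

*Proof.* Hodges and Lehmann (1956) showed that $12v(\int f^2)^2\ge108/125$ for every density $f$ of variance $v$, with equality for the parabolic density.

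Apply this to the symmetrization of $G$ conditioned on $[0,G^{-1}(y)]$. For that density, $\int f^2=(2y^2)^{-1}\int_0^y\gamma\,du$ and $v\le\mu_2/y$. With $J(u)=u\wedge y$ we have $\int J^2=y^2(1-2y/3)$. It follows that

$$e(J,G)\ge\frac{108}{125}\,\frac y{3-2y}\,r(y,G).$$

Since $y\to1$, (4.1) and (3.6) give the lower bound.

For the upper bound, let $\pi$ be parabolic with variance $V$, and let $m$ be the marginal density of $X_i$. The infimum is at most the ratio of the two Bayes improvements. By Theorem 3.1 and (1.3), this ratio tends to $12(1+V)(\int m^2)^2$. Convolution does not increase the $L^2$ norm, so the limit is at most $.864(1+1/V)$. Let $V\to\infty$. ∎

Table 1 evaluates the limiting formulas at the five densities that Dey and Berger used as stand-ins for the marginal. Their values are taken from Table 1 of their 1982 report. The Wilcoxon estimator is close to their recommendation at the heavy-tailed densities and has a much better worst case.

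*Table 1. Limiting Improvement per Coordinate, and Worst-Case Share of the James–Stein Improvement*

| Estimator | Cauchy | $t_2$ | $t_3$ | $t_4$ | Normal | Worst-case share |
|---|---|---|---|---|---|---|
| James–Stein | 0 | 0 | .33 | .50 | 1 | 1 |
| Stein, $y=.7$ | .29 | .53 | .65 | .71 | .91 | .49 |
| Wilcoxon | .30 | .52 | .63 | .70 | .95 | .864 |

For the scores $J_y$, the errors in $|\psi|$ and $|\xi|$ that were bounded separately in Theorem 4.1 cancel to first order. This yields a better rate and also covers $\ell=k$.

**Theorem 4.2.** *There is an absolute constant $K$ such that, for all $3\le\ell\le k$ and all $\theta$,*

$$\Delta(\theta,\tilde\delta^{(\ell)})\ge(1-K\ell^{-2/3})\,\Delta(\theta,\delta^{(\ell)}).\tag{4.2}$$

*Proof.* Put $c_b=\sum_i\tau_{ib}|\psi_i|$ and $p_b=c_bd_b$. By (2.2),

$$|\psi|^2=\sum_bp_b,\qquad \xi\cdot\psi=\sum_bp_b/w_b .$$

Write $\nu_b=n_b-2$. Two uses of Cauchy–Schwarz, followed by the inequality $x^2/P\ge2x-P$, give

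$$|h||\xi|\ge\frac{\lambda\;\xi\cdot\psi}{|\psi|^2}\ge\frac{\big(\sum_b\sqrt{\nu_bp_b}\big)^2}{\sum_bp_b}\ge\ell-2q-\sum_b\big(\sqrt{\nu_b}-\sqrt{p_b}\big)^2.\tag{4.3}$$

We show that each term of the last sum is bounded, uniformly in $X$.

Let $y=\ell/N$. By (3.2), $d_b=\int_{u_{b-1}}^{u_b}du/H(u)$. So $p_b/n_b$ is the average of $c_b/(NH(u))$ over $u\in[u_{b-1},u_b]$.

To compare $c_b$ with $NH(u)$, consider the coordinate of rank $R$. If $\ell_{i-1}\le R<\ell_i$, both its absolute score and $N\int_{R/N}^{(R+1)/N}J_y$ lie in $[a_{i-1},a_i]$. If $R\ge\ell$, both equal $a_q$. Summing over $R\ge\ell_b$ accounts for $c_b$ and for $NH(u)$, apart from a remainder in $[0,n_ba_b]$ in each. Therefore

$$\Big|\frac{p_b}{n_b}-1\Big|\le\frac{n_ba_b+\sum_{i>b}n_id_i}{NH(u_b)}.\tag{4.4}$$

Put $j_b=N-\ell_b$. The ratio $H(u)/(1-u)$ is the mean of the nondecreasing function $J_y$ over $(u,1)$. Hence

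$$NH(u_b)\ge j_b\max\{a_b,H(0)\},\qquad d_i\le\frac{n_i}{NH(u_i)}\le\frac{n_i}{j_iH(0)}.$$

Also $H(0)=\int_0^y(1-u)H(u)^{-1}du\ge y/(2H(0))$, so $H(0)^2\ge y/2$.

Let $\ell_b=\ell+1-s^3$. Then $j_b/N\ge s^3/(\ell+1)$, so $yj_b\ge3s^3/4$. The blocks $i>b$ correspond to the integers $t<s$ in (3.4). From (4.4) and (3.5),

$$\Big|\frac{p_b}{n_b}-1\Big|\le\frac{n_b}{j_b}+\frac2{yj_b}\sum_{i>b}\frac{n_i^2}{j_i}\le\frac9s+\frac8{3s^3}\sum_{t<s}81t\le\frac{117}s .$$

Since $\sqrt{n_b}\le3s$, we get $|\sqrt{p_b}-\sqrt{n_b}|\le351$. Also $|\sqrt{n_b}-\sqrt{\nu_b}|\le1$.

As $q\le\ell^{1/3}$, (4.3) now gives $|h||\xi|\ge\ell-K'\ell^{1/3}$ for an absolute constant $K'$. By (2.3) and (1.2), inequality (4.2) holds with $K=2K'$. ∎

The constant from this proof is very large. For moderate $k$, the explicit bound (4.1) is the more useful one.

## 5. COMPONENT RISKS

Let

$$M(\delta)=\max_i\sup_\theta E_\theta(\delta_i-\theta_i)^2.$$

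For the James–Stein estimator this is about $k/4$ (Efron and Morris 1972). Dey and Berger evaluated the limiting component risk of $\delta^{(\ell)}$ at one configuration of $\theta$ and left the maximum undetermined. Let $v(t)$ be the variance of a standard normal variable conditioned to lie in $[-t,t]$, and put

$$B(y)=\sup_{t\ge t_0}\frac{yt}{(1-y)t^2+y\,v(t)},\qquad t_0=\Phi^{-1}\Big(\frac{1+y}2\Big).$$

**Theorem 5.1.** *Let $\ell/k\to y\in(0,1)$. Then*

*(i) $M(\delta^{(\ell)})\to1+B(y)^2$, and $B(y)^2\ge y/(4(1-y))$ when $y\ge3/4$;*

*(ii) $\limsup M(\tilde\delta^{(\ell)})\le(1+\beta(y)/\sqrt y)^2$.*

*Moreover, $M(\tilde\delta^{(k)})\le(2+o(1))\log k$.*

*Proof.* For (i), it suffices by symmetry to consider the first coordinate. Take any sequence of parameter vectors. Along a subsequence, the empirical distribution of the $|\theta_i|$ converges weakly on $[0,\infty]$ to some $Q$. The empirical distribution function of the $|X_i|$ then converges pointwise in probability to

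$$G(z)=\int_{[0,\infty)}[\Phi(z-\mu)-\Phi(-z-\mu)]\,dQ(\mu).$$

We have $|h_1|\le\ell/((N-\ell)Z_{(\ell)})$. Since $P(|X_i|\le z)\le z$, the variable $Z_{(\ell)}$ is stochastically larger than the $\ell$th of $k$ uniform order statistics. So $Eh_1^4$ is bounded, and the limits in probability below also hold in $L^2$.

If $G(\infty)\le y$, then $Z_{(\ell)}\to\infty$ and $h_1\to0$, and the component risk tends to 1. Otherwise $Z_{(\ell)}\to t$, where $G(t)=y$, and

$$|\xi|^2/k\to\mu_2=(1-y)t^2+\int_0^tz^2\,dG.$$

We may then replace $h_1$ by $(y/\mu_2)\operatorname{sgn}(X_1)(|X_1|\wedge t)$. By Stein's identity the resulting risk is at most $1+(yt/\mu_2)^2$, and it tends to this value as $\theta_1\to\infty$.

Since $G\le2\Phi-1$, we have $t\ge t_0$. The ratio $G'(z)/\phi(z)$ is a mixture of the functions $\cosh\mu z$, so it is nondecreasing. Therefore $\int_0^tz^2dG\ge y\,v(t)$, which proves the upper bound.

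Conversely, given $t\ge t_0$, set a limiting fraction $y/(2\Phi(t)-1)$ of the means equal to zero. Send the others, including $\theta_1$, to infinity. This attains the value corresponding to $t$.

If $y\ge3/4$, take $t^2=y/(1-y)\ge3$. Then $2(1-\Phi(t))\le e^{-t^2/2}\le1/(1+t^2)=1-y$, so $t\ge t_0$. Since $v\le1$, we get $B(y)\ge t/2$. This completes (i).

For any estimator (2.1), inequality (2.3) gives $E_\theta|h|^2\le\Delta\le k$. Also $h_i^2\le|h|^2a_q^2/|\psi|^2$. By Minkowski's inequality,

$$M(\delta)\le\Big(1+a_q\sqrt{k/\inf_X|\psi|^2}\Big)^2.$$

The remaining assertions follow from the first conclusion of Theorem 3.1, together with (3.2) and (3.3). ∎

The value at $t=t_0$ is the one Dey and Berger tabulated. It grows only logarithmically as $y\to1$, so their configuration is not least favorable for $y$ near 1.

Call a sequence of estimators *$\epsilon$-efficient* if

$$\liminf_{k\to\infty}\ \inf_\theta\ \Delta(\theta,\delta)/\Delta(\theta,\delta^{(k)})\ge1-\epsilon.$$

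**Corollary 5.1.** *As $\epsilon\to0$, the infimum of $\limsup_kM(\delta)$ over all $\epsilon$-efficient sequences is $(2+o(1))\log(1/\epsilon)$. This order and constant are attained by $\tilde\delta^{([yk])}$ with $y^2=1-\epsilon$. In contrast, if $\delta^{([yk])}$ is $\epsilon$-efficient, with $y<1$ and $\epsilon\le1/4$, its limiting maximum component risk exceeds $1/(2\epsilon)$.*

*Proof.* The stated sequence is $\epsilon$-efficient by (4.2) and (3.6). Theorem 5.1(ii) and (3.3) give the upper bound.

The lower bound is the familiar cost of doing well at a point (Bickel 1983). For large $k$, an $\epsilon$-efficient estimator has a coordinate with $E_0\delta_i^2\le2\epsilon$. Hence $P_0(|\delta_i|>1)\le2\epsilon$. Put $z=\Phi^{-1}(1-2\epsilon)$, and let $\theta_i=t>1$ with all other means zero. The Neyman–Pearson lemma gives $P_\theta(|\delta_i|\le1)\ge\Phi(z-t)$. So $M(\delta)\ge(t-1)^2\Phi(z-t)$, and $t=z-\sqrt z$ gives the bound.

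For the last assertion, Remark 3 forces $y^2\ge1-\epsilon$. Then $y/(4(1-y))\ge(1-\epsilon)/(2\epsilon)$, and Theorem 5.1(i) applies. ∎

## APPENDIX: PROOF OF THEOREM 3.1

Here $C$ denotes a constant, independent of $k$ and $b$, that may change from line to line. Condition (i) gives $1-u_{b-1}\le C(1-u_b)$.

A coordinate with rank in $(\ell_{b-1},\ell_b]$ has absolute score in $[a_{b-1},a_b]$. So $|\psi|^2/N$ lies between the integrals of two nonrandom step functions. Both converge pointwise to $J^2$ and are dominated by $C(1-u)^{-1/2}$. This proves the first assertion.

Put $Y_b=(n_b-1)w_b/k$. The numerator in (2.3) differs from $k^2(\sum Y_b)^2$ by at most $2k^2\sum Y_b^2$. It therefore suffices to show that, under the marginal distribution,

$$\sum_bY_b\to\int_0^1\gamma\,dJ\ \text{ in }L^2,\qquad E\sum_bY_b^2\to0.\tag{A.1}$$

For all real $t$ we have $\phi(t)\le C(1-\Phi(t))^{3/4}$. Integrating over the prior and using Jensen's inequality gives

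$$\gamma(u)\le C(1-u)^{3/4}.\tag{A.2}$$

In particular, $\gamma$ extends continuously to $[0,1]$, and $\int\gamma\,dJ<\infty$.

The variables $U_b=G(z_b)$ are uniform order statistics. By the mean value theorem,

$$Y_b=d_bV_b\,\gamma(\tilde U_b),\qquad V_b=\frac{n_b-1}{k(U_b-U_{b-1})},\qquad U_{b-1}\le\tilde U_b\le U_b .$$

The differences $U_b-U_{b-1}$ are Dirichlet components with parameters $n_b\ge3$ and total $N$. Their moments give

$$EV_b=1,\qquad \operatorname{Var}V_b\le1,\qquad \operatorname{Cov}(V_b,V_i)=-1/k\ \ (b\ne i),\qquad \|V_b\|_{5/2}\le C.\tag{A.3}$$

Fix $\eta\in(0,1)$, and first consider the blocks with $u_b\le1-\eta$. The functions $J^{(k)}$ are monotone with a continuous limit, so they converge uniformly on $[0,1-\eta]$. Over these blocks, therefore, $\max d_b\to0$, the sum $\sum d_b$ is bounded, and

$$\sum d_b\gamma(u_b)\to\int_0^{1-\eta}\gamma\,dJ.$$

By (A.3), the variance of $\sum d_b\gamma(u_b)V_b$ is at most $C\sum d_b^2\to0$. By the Glivenko–Cantelli theorem, $\max_b|\gamma(\tilde U_b)-\gamma(u_b)|\to0$ in probability. Being bounded, it also tends to zero in $L^{10}$. Hölder's inequality, with $\frac12=\frac25+\frac1{10}$, now shows that the sum of $Y_b$ over these blocks tends to $\int_0^{1-\eta}\gamma\,dJ$ in $L^2$. Over the same blocks, $E\sum Y_b^2\le C\sum d_b^2\to0$.

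For the remaining blocks, beta moments give $E(1-U_{b-1})^8\le C(1-u_{b-1})^8$. By (A.2), (A.3) and Hölder's inequality,

$$\|Y_b\|_2\le C\,d_b(1-u_b)^{3/4}.$$

Group these blocks according to $2^{-i-1}\eta\le1-u_b<2^{-i}\eta$, for $i\ge0$. By (ii), the $d_b$ in group $i$ sum to at most $C(2^{-i}\eta)^{-1/4}$. Hence

$$\sum_{u_b>1-\eta}\|Y_b\|_2\le C\eta^{1/2},$$

with $C$ independent of $\eta$. Letting $k\to\infty$ and then $\eta\to0$ proves (A.1). ∎
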